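# Approximation of Quasiconvex Vector Optimization Problems by Strictly Quasiconvex Ones

Claude

*Autonomous unpublished manuscript*

**Abstract** Strict $C$-quasiconvexity is the assumption under which Crespi, Papalia and Rocca obtain full stability of the efficient solutions of a vector minimization problem. We ask whether every continuous $C$-quasiconvex function $f:\mathbb R^m\to\mathbb R^l$ is a limit, in the continuous convergence, of continuous strictly $C$-quasiconvex functions. The cone $C$ is closed, convex and pointed, with nonempty interior. For $m\ge6$, we prove that this happens if and only if $C$ is simplicial. For every other cone there is a nonempty open set of $C$-quasiconvex functions for which one fixed nonzero linear scalarization is constant on one fixed ball. Two variables suffice if the nonsimplicial cone is not polyhedral or has at least $2l-1$ facets. In one variable, approximation is possible for every cone.

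**Keywords** Vector optimization · Strict quasiconvexity · Regularization · Simplicial cones

## 1 Introduction

A classical way to treat an optimization problem with badly behaved solutions is to regularize it, that is, to pass to a nearby problem of the same class which is strictly convex in a suitable sense. For a $C$-convex objective $f$, one takes $f+\varepsilon\|\cdot\|^2e$, with $e\in\operatorname{int}C$. For a quasiconvex objective this device is not available, since sums do not preserve quasiconvexity.

Strictness is nevertheless important in the quasiconvex theory. In Ref. [1], Crespi, Papalia and Rocca study continuous $C$-quasiconvex problems with bounded level sets, under $C$-quasiconvex perturbations. In general they obtain lower convergence of the minimal values. For a strictly $C$-quasiconvex objective they obtain full convergence of the minimal values and of the efficient solutions. In that case, moreover, weakly efficient solutions are efficient and each minimal value is attained only once. Similar strictness assumptions appear in later stability results (see e.g. Ref. [2]). This raises the question whether every problem of Ref. [1] is a limit, in the sense used there, of strictly quasiconvex problems.

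Earlier results suggest an affirmative answer. In the scalar case, approximation of convex preferences by more regular ones goes back to Kannai (Ref. [3]), typical continuous quasiconvex problems are well-posed (Ref. [4]), and quantitative approximation within the quasiconvex class has been given in Ref. [5]. In the vector case, stability and generic well-posedness have been studied for $C$-convex functions in Refs. [6, 7]. Ref. [7] also contains density theorems without convexity, but its additive perturbations need not preserve quasiconvexity. To our knowledge, density of the strict functions inside the $C$-quasiconvex class has not been considered.

We show that the answer depends on the ordering cone. With six or more variables, it is affirmative exactly when $C$ is simplicial, i.e. linearly isomorphic to $\mathbb R^l_+$. For all other cones, some objectives have a flat region which no small quasiconvex perturbation can remove. For instance, for the Lorentz cone in $\mathbb R^3$, there is a function of two variables with bounded level sets such that every nearby continuous $C$-quasiconvex function is constant on a fixed disc.

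The mechanism is the following. If a quasiconvex function is smaller at $k$ than at $x$, then every nearby quasiconvex function is nonincreasing at $x$ in the direction of $k$. This restriction is linear. When the extreme directions of the dual cone are linearly dependent, several such restrictions can combine to force equalities.

In Sect. 3 we show that the dual of every nonsimplicial cone contains one of two configurations, modelled on the pentagon and on the square. In Sect. 4 we construct a persistent flat region for each of them. The first construction rests on a pointwise identity, and the second on an overdetermined system of differential inequalities. The density theorems are in Sect. 5.

## 2 Preliminaries

Let $C\subseteq\mathbb R^l$ be a closed convex pointed cone and fix $e\in\operatorname{int}C$. For $f:\mathbb R^m\to\mathbb R^l$ and a nonempty closed convex set $X\subseteq\mathbb R^m$, consider the problem

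$$\mathrm{VP}(f,X)\qquad C\text{-}\min f(x),\quad x\in X.$$

The set $\mathrm{Eff}(f,X)$ consists of the points $x\in X$ with $(f(X)-f(x))\cap(-C)=\{0\}$, and $\mathrm{WEff}(f,X)$ of those with $(f(X)-f(x))\cap(-\operatorname{int}C)=\emptyset$. We write $B$ for the closed Euclidean unit ball and $t^+=\max\{t,0\}$.

**Definition 2.1** (Refs. [1, 8]) The function $f$ is:

(i) *$C$-quasiconvex* if all the level sets $\{x: f(x)\in y-C\}$ are convex;

(ii) *strictly $C$-quasiconvex on $X$* if, for distinct $x^1,x^2\in X$, $t\in(0,1)$ and $y\in\mathbb R^l$, the inclusions $f(x^1),f(x^2)\in y-C$ imply $f(tx^1+(1-t)x^2)\in y-\operatorname{int}C$.

If $X$ is not mentioned, then $X=\mathbb R^m$. We denote by $\mathcal Q_C(\mathbb R^m)$ the set of continuous $C$-quasiconvex functions, with the topology of uniform convergence on compact sets. For sequences, this is the continuous convergence used in Ref. [1].

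Let $C^*$ be the dual cone and let $\Lambda$ be the set of extreme points of its compact base $\{\lambda\in C^*:\langle\lambda,e\rangle=1\}$. Every element of $C^*$ is a finite nonnegative combination of elements of $\Lambda$. Hence $y\in C$ (resp. $y\in\operatorname{int}C$) if and only if $\langle\lambda,y\rangle\ge0$ (resp. $>0$) for all $\lambda\in\Lambda$. The cone $C$ is polyhedral when $\Lambda$ is finite, and then it has $|\Lambda|$ facets. It is simplicial when $|\Lambda|=l$.

The exposed faces of $C^*$ are the sets $C^*\cap c^\perp$, $c\in C$. We call $\lambda\in\Lambda$ *exposed* if its ray is an exposed face. By Straszewicz's theorem (Ref. [9], Theorem 18.6), the exposed elements are dense in $\Lambda$. We set $f_\lambda=\langle\lambda,f\rangle$.

**Proposition 2.1** (Ref. [10]) *The function $f$ is $C$-quasiconvex if and only if $f_\lambda$ is quasiconvex for every $\lambda\in\Lambda$.*

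A function is *d.c.* if its coordinates are differences of finite convex functions. Linear combinations, finite maxima and finite minima of real d.c. functions are d.c. If $f$ is d.c., then, since $\Lambda$ is bounded, there is a convex $\Theta\ge0$ such that $f_\lambda+\Theta$ is convex for all $\lambda\in\Lambda$.

**Definition 2.2** A function $f\in\mathcal Q_C(\mathbb R^m)$ is *rigid* if there are a neighbourhood $\mathcal U$ of $f$ in $\mathcal Q_C(\mathbb R^m)$, an open ball $\Omega$ and a set $\Lambda_0\subseteq\Lambda$ such that:

(i) $\Lambda_0$ contains an exposed element $\lambda_0$, and $\Lambda\setminus\Lambda_0$ is finite;

(ii) $g_\lambda$ is constant on $\Omega$ for all $g\in\mathcal U$ and $\lambda\in\Lambda_0$.

**Proposition 2.2** *In this situation, no $g\in\mathcal U$ is strictly $C$-quasiconvex on a convex set containing two points of $\Omega$.*

*Proof* Let $x^1,x^2\in\Omega$ be distinct, let $c\in C$ expose the ray of $\lambda_0$, and set $y=g(x^1)+tc$. We have $\langle\lambda,c\rangle>0$ on the finite set $\Lambda\setminus\Lambda_0$. Hence $g(x^1),g(x^2)\in y-C$ for large $t$. However, $\langle\lambda_0,y-g(\frac{x^1+x^2}2)\rangle=0$. □

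## 3 Structure of Nonsimplicial Ordering Cones

In this section $D\subseteq\mathbb R^l$ is a closed convex pointed cone, possibly with empty interior. Later we take $D=C^*$. Set

$$H=\{y\in\mathbb R^4: y_1+y_3=y_2+y_4\}.$$

**Definition 3.1** A nonempty finite family of exposed faces $F_j$ of $D$ is *balanced* if $F_i\cap F_j=\{0\}$ for $i\ne j$, and there are nonzero $\mu_j\in F_j$ and pairwise distinct unit vectors $\omega_j\in\mathbb R^2$ such that

$$\sum_j\mu_j\otimes\omega_j=0.\tag{1}$$

**Definition 3.2** A polyhedral cone $D$ is *quadrangular* if there are a face $F$ (possibly $D$) and a linear map $T:H\to\mathbb R^l$ with the following properties.

(i) For each extreme vector $\lambda$ of $F$, the form $y\mapsto\langle\lambda,Ty\rangle$ is a positive multiple of some coordinate $y_j$. We call $j$ the *type* of $\lambda$.

(ii) There are nonzero $\mu_1,\dots,\mu_4$ with $\mu_1+\mu_3=\mu_2+\mu_4$, where $\mu_j$ is a nonnegative combination of extreme vectors of type $j$.

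*Example 3.1* The rays of the Lorentz cone through $\mu_j=(1,\cos\frac{2\pi j}5,\sin\frac{2\pi j}5)$, $j=1,\dots,5$, form a balanced family, with $\omega_j=(\cos\frac{4\pi j}5,\sin\frac{4\pi j}5)$. The cone over a square is quadrangular.

The next lemma is an application of Gale duality (see Ref. [11]).

**Lemma 3.1** *Let $\lambda_1,\dots,\lambda_n$, $n\ge2$, generate distinct exposed rays of $D$.*

(i) *If these rays do not form a balanced family, then, after renumbering and positive rescaling, there is $z\in\mathbb R^l$ with*

$$\langle\lambda_1,z\rangle=1,\qquad\langle\lambda_2,z\rangle\in\{0,-1\},\qquad\langle\lambda_j,z\rangle=0\quad(j\ge3).$$

(ii) *If $n\ge2l-1$, some subfamily of these rays is balanced.*

*Proof* (i) Regard the coordinates $\alpha_j$ as linear forms on $R=\{\alpha\in\mathbb R^n:\sum\alpha_j\lambda_j=0\}$. Suppose that none is zero and no two are positively proportional. Then, for generic $\alpha,\beta\in R$, the vectors $(\alpha_j,\beta_j)$ are nonzero and lie on distinct rays of $\mathbb R^2$. Normalizing them gives (1), contrary to the assumption.

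So, after renumbering and rescaling, either $\alpha_1=0$ on $R$ or $\alpha_1=\alpha_2$ on $R$. Thus $(1,0,\dots,0)$ or $(1,-1,0,\dots,0)$ belongs to $R^\perp$, which is the range of $z\mapsto(\langle\lambda_j,z\rangle)_j$.

(ii) Suppose that no subfamily is balanced. We show that a subspace of dimension $d\ge2$ contains at most $2d-2$ of the rays. This is clear for $d=2$. For $d>2$, apply (i) to the rays in the subspace. All but at most two of them lie in a subspace of dimension $d-1$, and the claim follows by induction. Taking $d=l$ gives $n\le2l-2$. □

**Theorem 3.1** *A nonsimplicial polyhedral cone $D$ has a balanced family or is quadrangular.*

*Proof* Say that two nonzero faces *split* $D$ if they meet only at $0$ and their union contains all the extreme rays. We prove the following by induction on $\dim D\ge2$: if $D$ has no balanced family, then it is split by two faces, and it is simplicial or quadrangular.

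This is clear for simplicial cones, so let $D$ be nonsimplicial. Then $\dim D\ge3$. No face of $D$ has a balanced family, and $D$ is quadrangular as soon as one of its faces is. Apply Lemma 3.1(i) to generators $\lambda_1,\dots,\lambda_n$ of all the extreme rays.

If $\langle\lambda_2,z\rangle=0$, the ray of $\lambda_1$ and the face $D\cap z^\perp$ split $D$. This face is nonsimplicial, hence quadrangular by induction.

Let now $\langle\lambda_2,z\rangle=-1$. Set $\mu=\frac12(\lambda_1+\lambda_2)$, and let $\pi$ be the projection onto $z^\perp$ along $\lambda_1-\lambda_2$. Then $\pi\lambda_1=\pi\lambda_2=\mu$, and

$$D'=\pi D=\operatorname{cone}\{\mu,\lambda_3,\dots,\lambda_n\}=D\cap z^\perp$$

has dimension $\dim D-1$. Each face $G$ of $D'$ is contained in the face $\widehat G=D\cap\pi^{-1}(G)$ of $D$. Since $\pi$ annihilates no nonzero element of $D$, faces meeting only at $0$ lift to faces meeting only at $0$. Hence $D'$ has no balanced family, and by induction it is split by faces $G,G'$. The vectors $\lambda_3,\dots,\lambda_n$ are extreme in $D'$, so they belong to $G\cup G'$. We distinguish two cases.

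1. Let $\mu\notin G\cup G'$. Choose linear forms $c,c'$ which are nonnegative on $D'$, vanish there exactly on $G'$ and on $G$ respectively, and equal $1$ at $\mu$. Composing with $\pi$, we may assume that both equal $1$ at $\lambda_1$ and $\lambda_2$. The forms $c-z$ and $c'+z$ are nonnegative on $D$, and each $\lambda_j$ is annihilated by exactly one of them. So they expose faces which split $D$. Now set
$$Ty=y_2c+y_4c'+(y_1-y_3)z,\qquad y\in H.$$
Then $\langle\lambda_1,Ty\rangle=2y_1$ and $\langle\lambda_2,Ty\rangle=2y_3$. The $\lambda_j$ in $G$ have type 2 and those in $G'$ have type 4. Since $D'=G+G'$, we can write $\lambda_1+\lambda_2=\mu_2+\mu_4$ with $\mu_2\in G$ and $\mu_4\in G'$, both nonzero. Thus $D$ is quadrangular.

2. Let $\mu\in G\cup G'$, say $\mu\in G$. Then $\widehat G$ and $\widehat{G'}$ split $D$. If $\mu$ is extreme in $D'$, then $D'$ has $n-1$ extreme rays and is nonsimplicial. By induction it is quadrangular, with data $F,T,\mu_j$. The data $\widehat F,\pi^*T,\mu_j$ then show that $D$ is quadrangular. If $\mu$ is not extreme in $D'$, then $\lambda_1+\lambda_2$ is a combination of those $\lambda_j$, $j\ge3$, which lie in $G$. So $\widehat G$ is a proper nonsimplicial face of $D$, and it is quadrangular by induction. □

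## 4 Rigidity of Quasiconvex Vector Functions

We need two tools. The first extends a quasiconvex function by addition. This matters because maxima cannot be taken for a general ordering cone.

**Lemma 4.1** *Let $\Theta,G_1,\dots,G_n$ and $\varphi+\Theta$ be real convex functions on $\mathbb R^m$. Assume that $\varphi$ is quasiconvex on the open convex set $W=\{x:\Theta(x)+G_i(x)<0\text{ for all }i\}$. Then $\tilde\varphi=\varphi+\sum_i(\Theta+G_i)^+$ is quasiconvex on $\mathbb R^m$.*

*Proof* We have $\tilde\varphi=\max\{\varphi,R\}$, where $R$ is the maximum of $\varphi+\sum_{i\in I}(\Theta+G_i)$ over the nonempty index sets $I$. The function $R$ is convex, and $R<\varphi$ exactly on $W$.

Suppose that the maximum $M$ of $\tilde\varphi$ on some segment exceeds both endpoint values. By convexity, $R<M$ on the segment. So the first and the last maximizer lie in $W$, and $\varphi=M$ at both. Just before the first and just after the last there are points of $W$ where $\varphi<M$. This contradicts quasiconvexity on $W$. □

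The second tool gives the linear restrictions mentioned in the introduction. Let $g^\theta$ denote the convolution of $g$ with a smooth probability density supported in $\theta B$. It need not be $C$-quasiconvex.

**Lemma 4.2** *Let $f\in\mathcal Q_C(\mathbb R^m)$, $\Gamma\subseteq\Lambda$ and $\gamma>0$, and let $E,A\subseteq\mathbb R^m$ be compact. Assume that $f_\lambda(k)\le f_\lambda(x)-\gamma$ for all $\lambda\in\Gamma$, $x\in E$, $k\in A$. Then there are $\rho>0$ and a neighbourhood $\mathcal U$ of $f$ such that*

$$\rho\|\nabla g^\theta_\lambda(x)\|\le\langle\nabla g^\theta_\lambda(x),x-k\rangle\tag{2}$$

*for all $g\in\mathcal U$, $\theta\in(0,\rho]$, $\lambda\in\Gamma$, $x\in E$ and $k\in A$.*

*Proof* Since $\Lambda$ is bounded, we can choose $\rho$ and $\mathcal U$ so that $g_\lambda(k')<g_\lambda(x')$ for all $g\in\mathcal U$, $\lambda\in\Gamma$, $x'\in E+\rho B$ and $k'\in A+2\rho B$. By Proposition 2.1,

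$$g_\lambda\big(x-z+t(k+w-x)\big)\le g_\lambda(x-z),\qquad z,w\in\rho B,\quad t\in[0,1].$$

Average over $z$ and differentiate at $t=0$. This gives $\langle\nabla g_\lambda^\theta(x),k+w-x\rangle\le0$, and maximizing over $w$ gives (2). □

**Theorem 4.1** *Let $m\ge2$. If $C^*$ has a balanced family, then $\mathcal Q_C(\mathbb R^m)$ contains a rigid d.c. function. If, in addition, $\Lambda$ has no isolated points, one can take $\Lambda_0=\Lambda$.*

*Proof* Take a balanced family, with $F_j=C^*\cap c_j^\perp$ and $c_j\in C$. For $i\ne j$ we have $c_i+c_j\in\operatorname{int}C$. Hence, for small $\varepsilon>0$, the vectors $w_j=c_j-\varepsilon e$ satisfy $w_i+w_j\in C$ for $i\ne j$. In particular, each $\lambda\in\Lambda$ is negative on at most one $w_j$.

Regard the $\omega_j$ as vectors of $\mathbb R^m$ and set $L_j(x)=\langle\omega_j,x\rangle-1+\eta$. Take $\eta\in(0,1)$ so small that the caps $B\cap\{L_j>0\}$ are pairwise disjoint. Define

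$$\varphi=\sum_jL_j^+w_j,\qquad\Theta=\varepsilon\sum_jL_j^+,\qquad f=\varphi+\big(\Theta+\varepsilon(\|\cdot\|-1)\big)^+e.$$

Each $\varphi_\lambda$ is quasiconvex on $B$. Indeed, for $t\ge0$ the set $B\cap\{\varphi_\lambda\le t\}$ is described in $B$ by the inequalities $\langle\lambda,w_j\rangle L_j\le t$, for those $j$ with $\langle\lambda,w_j\rangle>0$. For $t<0$ it is empty or is the intersection of $B$ with one half-space. Further, $\varphi_\lambda+\Theta=\sum_j\langle\lambda,c_j\rangle L_j^+$ is convex. By Lemma 4.1 and Proposition 2.1, $f\in\mathcal Q_C(\mathbb R^m)$.

Set $k_j=(1-\eta/2)\omega_j$. Then $f(0)=0$, and $f_\lambda(k_j)=-\varepsilon\eta/2$ for $\lambda\in F_j\cap\Lambda$. So Lemma 4.2 applies with $\Gamma=F_j\cap\Lambda$, a small closed ball $E$ about $0$, and $A=E+k_j$. With $\rho$ and $\mathcal U$ common to all $j$, it gives

$$\rho\|\nabla g_\lambda^\theta(x)\|\le-\langle\nabla g_\lambda^\theta(x),k_j\rangle,\qquad x\in E,\quad\lambda\in F_j\cap\Lambda.$$

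Write each $\mu_j$ as a positive combination of elements of $F_j\cap\Lambda$, and add these inequalities with the same coefficients. By (1), the right-hand sides add up to

$$-(1-\eta/2)\sum_j\langle\mu_j,Dg^\theta(x)\omega_j\rangle=0.$$

Hence $\nabla g^\theta_\lambda=0$ on $E$ for every $\lambda$ that occurs. Letting $\theta\to0$, we see that $g_\lambda$ is constant on $E$ for these $\lambda$ and all $g\in\mathcal U$. If $C$ is polyhedral, this proves that $f$ is rigid.

If $C$ is not polyhedral, then $C^*$ has infinitely many exposed rays, so balanced families of rays exist by Lemma 3.1(ii). Carry out the construction with such a family whose linear span $M$ has maximal dimension. Then $g_\lambda$ is constant on $E$ for all $\lambda\in M$.

Only finitely many exposed rays lie outside $M$. Otherwise they would contain a second balanced family. After a rotation of its vectors $\omega_j$, we could join it to the first and enlarge $M$. By Straszewicz's theorem, $\Lambda\setminus M$ is therefore finite, and we take $\Lambda_0=\Lambda\cap M$. The finite set $\Lambda\setminus M$ is open in $\Lambda$, so it is empty if $\Lambda$ has no isolated points. □

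We turn to quadrangular cones. Write the points of $\mathbb R^6$ as $x=(u,v,p,q,r,s)$ and consider the open convex cones

$$\begin{aligned}K_1&=\{u<0,\ p>0,\ r>0,\ s>0\},&K_3&=\{v+p+r<0,\ u>0,\ q>0\},\\K_2&=\{v<0,\ q>0,\ r>0,\ s>0\},&K_4&=\{u+q+s<0,\ v>0,\ p>0\}.\end{aligned}$$

Let $\delta=1/100$. Let $E$ be the closed ellipsoid with centre $x^0=(2\delta,2\delta,2,2,2,2)$ and semiaxes $\delta,\delta,1,1,1,1$ along the coordinate directions. All the coordinates are positive on $E$, and $u,v\le3\delta$ there. The exchange $(u,p,r)\leftrightarrow(v,q,s)$ preserves $E$ and interchanges $K_1$ with $K_2$, and $K_3$ with $K_4$.

**Lemma 4.3** *There are nonempty compact sets $A_j\subseteq K_j$ with the following property. If $h:\mathbb R^6\to H$ is smooth and*

$$\langle\nabla h_j(x),x-k\rangle\ge0\qquad(x\in E,\ k\in A_j,\ j=1,\dots,4),\tag{3}$$

*then $h$ is constant on $E$.*

*Proof* *Step 1: a limit system.* Exhaust $K_j$ by increasing compact sets $A_j^n$, all containing a ball $k_j+\kappa B$. Suppose that, for each $n$, some $h^n$ satisfies (3) for these sets and is not constant on $E$. On $E$ we have $\kappa\|\nabla h_j^n\|\le\langle\nabla h^n_j,x-k_j\rangle$. So we can normalize by

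$$\sum_j\int_E\langle\nabla h_j^n(x),x-k_j\rangle\,dx=1,$$

and the vector measures $\nabla h_j^n\,dx$ on $E$ are then bounded. Along a subsequence, they converge weakly\* to measures $\xi_j$ on $E$, not all zero, with

$$\xi_1+\xi_3=\xi_2+\xi_4.\tag{4}$$

The measure $\langle\xi_j,x-k\rangle$ is nonnegative for every $k\in K_j$. Since $K_j$ is a cone, it follows that $\langle\xi_j,k\rangle\le0$ for all $k\in\operatorname{cl}K_j$, and that $\langle\xi_j,x\rangle\ge0$. In the notation of differential forms, the first condition reads

$$\begin{aligned}\xi_1&=\alpha_1\,du-\beta_1\,dp-\gamma_1\,dr-\zeta_1\,ds,\\\xi_2&=\alpha_2\,dv-\beta_2\,dq-\gamma_2\,dr-\zeta_2\,ds,\\\xi_3&=a\,(dv+dp+dr)-\beta_3\,du-\gamma_3\,dq,\\\xi_4&=b\,(du+dq+ds)-\beta_4\,dv-\gamma_4\,dp,\end{aligned}\tag{5}$$

where all the coefficients are nonnegative measures. The second condition shows that each $\xi_j$ is dominated by a multiple of its leading coefficient $\alpha_1,\alpha_2,a,b$. It also gives

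$$u\alpha_1\ge p\beta_1+r\gamma_1,\qquad(v+p+r)a\ge u\beta_3.$$

The $dp$, $dr$ and $du$ components of (4) give $\beta_1\ge a$, $\gamma_1\ge a$ and $\alpha_1=b+\beta_3$. Therefore

$$0\le Z\le ub+va,\qquad\text{where }Z=u\alpha_1-(p+r)a.\tag{6}$$

Finally, let $\chi$ be smooth and vanish on $\partial E$. Integrating by parts for $h^n_j$ and passing to the limit, we get, for any two components $i,i'$,

$$\int_E\partial_i\chi\,d\xi_{j,i'}=\int_E\partial_{i'}\chi\,d\xi_{j,i}.\tag{7}$$

*Step 2: $a$ and $b$ are affine in $\operatorname{int}E$.* By (7), in $\operatorname{int}E$ each $\xi_j$ is the gradient of a distribution $h_j$. By (5), $h_1$ is independent of $v,q$, while $h_2$ is independent of $u,p$ and $h_4$ is independent of $r$. Denoting derivatives by subscripts, we also get from (5)

$$a_v=a_p=a_r,\quad a_s=0;\qquad b_u=b_q=b_s,\quad b_r=0.\tag{8}$$

Apply $\partial_u\partial_v$, $\partial_p\partial_q$, $\partial_v\partial_p\partial_r$ and $\partial_u\partial_r$ to the constant $h_1+h_3-h_2-h_4$. The results are

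$$a_u=b_v,\qquad a_q=b_p,\qquad a_{pr}=0,\qquad\partial_r\alpha_1=-a_u.\tag{9}$$

Thus $a_u$ and $a_q$ satisfy both systems in (8), which forces them to be constant. Together with (8) and $a_{pr}=0$, this shows that all the second derivatives of $a$ vanish. So $a$ is an affine function and, by symmetry, so is $b$.

*Step 3: the measures vanish in $\operatorname{int}E$.* Set $S=a(x^0)+b(x^0)$. Since $a+b$ is affine and nonnegative, and $E$ is symmetric about $x^0$, we have $a+b\le2S$. By (6), $Z$ is a function with $0\le Z\le6\delta S$. By (9), $\partial_rZ=-L$, where

$$L=a+(p+r)a_r+ua_u$$

is affine, with $L_r=2a_r$ and $L_u=2a_u$.

Let $E'$ be the ellipsoid concentric with $E$ and of half its size, and let $e_r$ be the unit vector of the $r$-axis. For almost every $x\in E'$,

$$L(x)=Z(x-e_r/2)-Z(x+e_r/2).$$

So $|L|\le6\delta S$ on $E'$. Comparing the values of $L$ at the ends of the $r$-axis and of the $u$-axis of $E'$, we get $|a_r|\le6\delta S$ and $\delta|a_u|\le6\delta S$. Hence

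$$a(x^0)=L(x^0)-4a_r-2\delta a_u\le42\,\delta S.$$

The same bound holds for $b(x^0)$, so $S\le84\,\delta S$ and $S=0$. Thus $a=b=0$ in $\operatorname{int}E$. Then $\alpha_1=0$ by (6), and $\alpha_2=0$ by symmetry. So every $\xi_j$ vanishes in $\operatorname{int}E$.

*Step 4: the boundary.* In (7) take $\chi=\chi_0\chi_1$, where $\chi_0$ is the quadratic polynomial defining $\partial E$ and $\chi_1$ is any smooth function. It follows that the densities of the $\xi_j$ with respect to $\sum_j|\xi_j|$ are almost everywhere parallel to $\nabla\chi_0$.

On the other hand, a nonzero density has a positive leading coefficient in (5), and no two such densities are parallel:

- $\xi_1$ has no $dv$ or $dq$ component, while each of the others has one;
- $\xi_2$ has no $du$ or $dp$ component, while $\xi_3$ and $\xi_4$ each have one;
- $\xi_4$ has no $dr$ component, while $\xi_3$ has one.

So at almost every point at most one density is nonzero, and by (4) all of them vanish. This contradicts Step 1. □

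It remains to find quasiconvex functions which enforce (3).

**Lemma 4.4** *Given compact sets $A_j\subseteq K_j$, there is a d.c. function $\psi:\mathbb R^6\to H$ with quasiconvex coordinates such that $\psi=0$ on $E$ and $\psi_j<0$ on $A_j$.*

*Proof* Choose $\tau>0$ with $v+p+r+\tau<0$ on $A_3$ and $u+q+s+\tau<0$ on $A_4$. Define

$$\sigma=\min\{0,\max\{-u,\ v+p+r+\tau\}\},\qquad\sigma'=\min\{0,\max\{-v,\ u+q+s+\tau\}\},$$

$$\begin{aligned}Q_1&=\max\{\min\{u,0\},\ \sigma'-\tau\},&Q_3&=\max\{\min\{-u,\tau\},\ \sigma\},\\Q_2&=\max\{\min\{v,0\},\ \sigma-\tau\},&Q_4&=\max\{\min\{-v,\tau\},\ \sigma'\}.\end{aligned}$$

These functions are quasiconvex, because quasiconvexity is preserved by maxima and by minima with a constant. Moreover, $Q_j=0$ on $E$ and $Q_j<0$ on $A_j$.

Set $\nu(t)=\min\{(-t)^+,\tau\}$. If $u\le0$, then $\sigma=0$. If $u>0$, then $\sigma\ge-u$. In both cases $Q_3=\nu(u)+\sigma$, and similarly $Q_4=\nu(v)+\sigma'$.

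Suppose now that $p,q,r,s\ge0$. If $u\ge-\tau$, then $\sigma'=0$. If $u<-\tau$, then $\sigma'-\tau\ge u$. In both cases $Q_1=-\nu(u)+\sigma'$, and similarly $Q_2=-\nu(v)+\sigma$. Hence

$$\Delta=Q_1+Q_3-Q_2-Q_4$$

vanishes when $p,q,r,s\ge0$. Put $\Delta'(x)=\Delta(u,v,p^+,q,r^+,s^+)$ and

$$\varphi=(Q_1-\Delta+\Delta',\ Q_2,\ Q_3-\Delta',\ Q_4).$$

This function is d.c. and takes values in $H$. We have $\varphi_1=Q_1$ when $p,r,s\ge0$, and $\varphi_3=Q_3$ when $q\ge0$.

Choose a convex $\Theta\ge0$ such that all the $\varphi_j+\Theta$ are convex. For $N>0$ and each coordinate $t\in\{p,q,r,s\}$, set $P_t=(\Theta-Nt)^+$. Define

$$\psi=\varphi+P_p\,(1,0,0,1)+P_q\,(0,1,1,0)+(P_r+P_s)\,(1,1,0,0).$$

Then $\psi$ takes values in $H$. Since $\Theta-Nt<0$ implies $t>0$, Lemma 4.1 shows that each $\psi_j$ is quasiconvex. Every coordinate $t$ for which $P_t$ occurs in $\psi_j$ is positive on the compact set $E\cup A_j$. So, for large $N$, $\psi_j=Q_j$ on $E\cup A_j$. □

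**Theorem 4.2** *Let $m\ge6$. If $C^*$ is quadrangular, then $\mathcal Q_C(\mathbb R^m)$ contains a rigid d.c. function.*

*Proof* Take $F,T,\mu_j$ from Definition 3.2, with $F=C^*\cap c^\perp$ and $c\in C$. Take $A_j$ from Lemma 4.3 and $\psi$ from Lemma 4.4. Since $\langle\lambda,c\rangle>0$ on the finite set $\Lambda\setminus F$, there is a convex $\Theta$ such that, for

$$f=T\psi+\Theta c,$$

all the $f_\lambda$ with $\lambda\in\Lambda\setminus F$ are convex. If $\lambda\in\Lambda\cap F$ has type $j$, then $f_\lambda$ is a positive multiple of $\psi_j$. Hence $f$ is $C$-quasiconvex. Regard it as a function of $(x,x')\in\mathbb R^6\times\mathbb R^{m-6}$ which does not depend on $x'$, and let $B'$ be the unit ball of $\mathbb R^{m-6}$.

For each $j$, apply Lemma 4.2 to the elements of type $j$ and to the sets $E\times B'$ and $A_j\times B'$, with common $\rho$ and $\mathcal U$. Fix $g\in\mathcal U$, $\theta\in(0,\rho]$ and $x'\in B'$, and set $h_j=\langle\mu_j,g^\theta(\cdot,x')\rangle$. Then $h$ takes values in $H$. Write $\mu_j=\sum t_\lambda\lambda$, with $t_\lambda>0$ and $\lambda$ of type $j$. From (2) we obtain

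$$\rho\sum t_\lambda\|\nabla g_\lambda^\theta(x,x')\|\le\langle\nabla h_j(x),x-k\rangle,\qquad x\in E,\ k\in A_j.$$

So (3) holds, and by Lemma 4.3 the right-hand side is zero. Letting $\theta\to0$, we find that $g_\lambda$ is constant on $E\times B'$ for each $\lambda$ that occurs. Since $C$ is polyhedral, $f$ is rigid. □

## 5 Density of Strictly Quasiconvex Vector Minimization Problems

We begin with the affirmative cases, which use known ideas. The simplicial case reduces to scalar approximation (compare Refs. [3, 5]). The case $m=1$ uses the variation diminishing property of the Gaussian kernel (Ref. [12]).

**Proposition 5.1** *If $C$ is simplicial, or if $m=1$, the strictly $C$-quasiconvex functions are dense in $\mathcal Q_C(\mathbb R^m)$.*

*Proof* By the description of $\operatorname{int}C$ in Sect. 2, a function $g$ is strictly $C$-quasiconvex whenever all the $g_\lambda$, $\lambda\in\Lambda$, are strictly quasiconvex.

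If $C$ is simplicial, then $\Lambda$ is a basis. So it suffices to approximate one continuous quasiconvex $\varphi:\mathbb R^m\to\mathbb R$ on a ball $RB$. Let $\varepsilon>0$ and $\bar x\in RB$. The compact convex set $\{x\in RB:\varphi(x)\le\varphi(\bar x)-\varepsilon\}$ lies in a ball $z+t_0B$ which misses $\bar x$. Choose a continuous strictly increasing function $\vartheta$ on $[0,\infty)$ with

$$\vartheta<\varphi(\bar x)-\varepsilon,\qquad\vartheta(t_0)\le\min_{RB}\varphi,\qquad\vartheta(\|\bar x-z\|)>\varphi(\bar x)-2\varepsilon.$$

The function $\vartheta(\|\cdot-z\|)$ is strictly quasiconvex. It is at most $\varphi$ on $RB$ and exceeds $\varphi-2\varepsilon$ near $\bar x$. By compactness, a finite maximum of such functions is within $2\varepsilon$ of $\varphi$ on $RB$, and this maximum is strictly quasiconvex.

Let now $m=1$ and $f\in\mathcal Q_C(\mathbb R)$. For $\pm t>R$, replace $f(t)$ by $f(\pm R)+(|t|-R)e$. Each $f_\lambda$ is then nonconstant, nonincreasing up to some point $t_\lambda$ and nondecreasing after it. Let $g=f*\gamma$, where $\gamma$ is the Gaussian density of variance $\varepsilon$. Then $g\to f$ locally uniformly as $\varepsilon\to0$, and

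$$\frac{g_\lambda'(x)}{\gamma(x-t_\lambda)}=\int\exp\Big(\frac{(x-t_\lambda)(t-t_\lambda)}\varepsilon-\frac{(t-t_\lambda)^2}{2\varepsilon}\Big)\,df_\lambda(t).$$

The measure $(t-t_\lambda)\,df_\lambda(t)$ is nonnegative and nonzero, so the right-hand side is strictly increasing in $x$. Hence $g_\lambda$ is strictly quasiconvex. □

We can now state the main result.

**Theorem 5.1** *Assume that $C$ is not simplicial and that one of the following holds:*

(a) *$m\ge6$;*

(b) *$m\ge2$, and $C$ is not polyhedral or has at least $2l-1$ facets.*

*Then $\mathcal Q_C(\mathbb R^m)$ contains a rigid d.c. function with bounded level sets. This function has a neighbourhood which contains no strictly $C$-quasiconvex function and no real-analytic function.*

*Consequently, for $m\ge6$, the strictly $C$-quasiconvex functions are dense in $\mathcal Q_C(\mathbb R^m)$ if and only if $C$ is simplicial.*

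*Proof* In case (b), $C^*$ has at least $2l-1$ exposed rays, so Lemma 3.1(ii) and Theorem 4.1 give a rigid d.c. function $f$. In case (a) we may therefore assume that $C$ is polyhedral, and Theorems 3.1, 4.1 and 4.2 give the same conclusion.

We may take $\mathcal U=\{g:\max_K\|g-f\|<\varepsilon\}$, with $K$ compact. Choose a convex $\Theta$ such that all the $f_\lambda+\Theta$ are convex, and set

$$\tilde f=f+(\Theta+\|\cdot\|^2-N)^+e.$$

By Lemma 4.1, $\tilde f\in\mathcal Q_C(\mathbb R^m)$. For large $N$ it coincides with $f$ on $K$, so it is rigid with the same $\mathcal U,\Omega,\Lambda_0$. Since convex functions have affine minorants,

$$\tilde f_\lambda(x)\ge(f_\lambda+\Theta)(x)+\|x\|^2-N\to+\infty\qquad\text{as }\|x\|\to\infty.$$

Thus the level sets of $\tilde f$ are bounded.

By Proposition 2.2, $\mathcal U$ contains no strictly $C$-quasiconvex function. For $g$ close enough to $\tilde f$, the function $g_{\lambda_0}$ is nonconstant, although it is constant on $\Omega$. So $g$ is not analytic. The final equivalence follows from Proposition 5.1. □

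**Corollary 5.1** *Let $m\ge2$. Let $C$ be a Lorentz cone with $l\ge3$, or the cone of positive semidefinite matrices of order at least 2. Then there are $f\in\mathcal Q_C(\mathbb R^m)$ with bounded level sets and an open ball $\Omega$ such that every $g\in\mathcal Q_C(\mathbb R^m)$ sufficiently close to $f$ is constant on $\Omega$.*

*Proof* For these cones $\Lambda$ has no isolated points. By Theorem 4.1, we can take $\Lambda_0=\Lambda$ in the previous proof. □

One might give up strictness and ask only for its two consequences stated in Proposition 2.1 of Ref. [1], while also allowing perturbations of the feasible region. With enough variables, this leads to the same class of cones.

**Corollary 5.2** *Let $m\ge\max\{6,l\}$. The following are equivalent:*

(i) *$C$ is simplicial.*

(ii) *For every $f\in\mathcal Q_C(\mathbb R^m)$ and every nonempty compact convex $X$, there are $f_n\to f$ in $\mathcal Q_C(\mathbb R^m)$ and closed convex sets $X_n$ converging to $X$ in the Kuratowski–Painlevé sense, such that $\mathrm{WEff}(f_n,X_n)=\mathrm{Eff}(f_n,X_n)$ and $f_n$ is injective on this set.*

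*Proof* If (i) holds, take $X_n=X$ and strictly $C$-quasiconvex $f_n$ from Proposition 5.1. Suppose that $x\in\mathrm{WEff}(f_n,X)$, $x'\in X$ and $f_n(x')\in f_n(x)-C$. Then $x'=x$, since otherwise the midpoint would contradict weak efficiency. This gives (ii).

If (i) fails, take a rigid $f$ and a closed ball $X\subseteq\Omega$ of positive radius. Let $f_n\to f$ and $X_n\to X$. The sets $X_n$ are convex and $X$ is compact, so they converge in the Hausdorff sense. Eventually, then, $X_n$ has nonempty interior, $X_n\subseteq\Omega$ and $f_n\in\mathcal U$. Since $\langle\lambda_0,f_n\rangle$ is constant on $X_n$, we have $\mathrm{WEff}(f_n,X_n)=X_n$, and $f_n$ maps $X_n$ into an affine space of dimension $l-1<m$. By invariance of domain, $f_n$ is not injective on $X_n$. □

*Remark 5.1* By Proposition 5.1, the bound $m\ge2$ in Theorem 5.1(b) is optimal. Two variables also suffice for a polyhedral cone with at least $l+2$ facets, if any $l$ of the facet normals are linearly independent. Indeed, the vector $z$ of Lemma 3.1(i) cannot exist in that case. We do not claim that the bound $m\ge6$ is optimal. The cases left undecided are those with $2\le m\le5$ in which $C$ is polyhedral and nonsimplicial and $C^*$ has no balanced family. In $\mathbb R^3$, this leaves only the cones with four facets.
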